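# First-order dominance: a short proof of the bivariate checking theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Range and Østerdal gave a linear time algorithm that decides whether one distribution on a finite two-dimensional grid first-order dominates another. We prove its correctness from a single invariant: each step deletes one outcome and leaves the optimal value of a maximization over lower sets unchanged. Both answers of the algorithm are justified at once, and a complete run turns out to compute the largest violation of dominance. We also give short proofs of their other two theorems, on a quadratic bivariate algorithm and on the number of transfers needed between two distinct finite distributions in any dimension. No linear programming, flow theory, or coupling theorem is used.

**Keywords** Multivariate first-order dominance · Usual stochastic order · Checking algorithm · Variable elimination

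**Mathematics Subject Classification** 60E15 · 90C08 · 91B82

## 1 Introduction

First-order dominance is the basic way of saying that one distribution gives better outcomes than another, and it is used throughout welfare economics, decision theory, and statistics (see, e.g., [13]). For finite multivariate distributions, $f$ dominates $g$ if any of three equivalent conditions holds: (a) moving mass to worse outcomes turns $f$ into $g$, (b) no lower set has more mass under $f$ than under $g$, or (c) no non-decreasing utility function has a smaller expectation under $f$ than under $g$. These equivalences go back to Lehmann [7], Levhari et al. [8], and Strassen [16]; see also Kamae et al. [5] and Østerdal [17].

Dominance can be tested by maximum flows (Preston [10]) or by linear programming (Mosler and Scarsini [9]). For a bivariate grid with $n$ outcomes, Range and Østerdal [11] found a test that visits each outcome once. Their main theorem states that this $O(n)$ test is correct. Its proof has two unrelated parts. For a positive answer, two families of ordered lists are used to reconstruct the transfers of a slower algorithm. For a negative answer, a telescoping sum is rearranged over four boundary sets, and a staircase is traced along which the unwanted terms vanish. We know of no other proof of this theorem in the literature.

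In this paper, we replace both parts by one observation. When the algorithm reaches an outcome $\mathbf x$, the outcomes that remain constrain $\mathbf x$ only through two neighbors. Hence, in a search for the lower set that most violates (b), we may let $\mathbf x$ follow its lower neighbor if its weight is positive, and its upper neighbor otherwise. This merges the weight of $\mathbf x$ into that neighbor, which is exactly what the algorithm does.

The closest related argument comes from isotonic regression. Beran and Dümbgen [2, Sect. 3.2] optimize a linear function over the monotone zero-one matrices by a short linear time dynamic program; see also Spouge et al. [14] and Stout [15]. This already gives a linear time test of (b), and we claim no novelty for the existence of such a test or for computing the largest violation. Their recursion, however, is a different one, built from partial sums and a table of optimal values. To prove the theorem of [11] that way, one must justify the table and then translate it into the variables of the algorithm. Our proof needs neither step. Its ingredients are classical: eliminating one variable at a time (e.g., [3]), and dismantling a lattice by removing elements with one upper and one lower neighbor (Baker et al. [1], Rival [12]).

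Section 2 fixes the notation. Section 3 treats the bound of [11] on the number of transfers, and Sect. 4 treats the two bivariate algorithms. Section 5 contains closing remarks. Theorems and algorithms are numbered as in [11], and the proofs are collected in the appendix. The proof of the main result, Theorem 3, uses only Lemma 1 and can be read on its own.

## 2 Notation and definitions

Let $X=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_m\}$ and $n=|X|$. Outcomes are ordered coordinatewise, and $\mathbf y<\mathbf x$ means $\mathbf y\le\mathbf x$ and $\mathbf y\ne\mathbf x$. Put $L(\mathbf x)=\{\mathbf y\in X\mid\mathbf y\le\mathbf x\}$ and $U(\mathbf x)=\{\mathbf y\in X\mid\mathbf y\ge\mathbf x\}$. A set $Y\subseteq X$, possibly empty, is a *lower set* if $L(\mathbf x)\subseteq Y$ for all $\mathbf x\in Y$. For a real function $w$ we write $w(Y)=\sum_{\mathbf x\in Y}w(\mathbf x)$, and $\delta_{\mathbf x}$ denotes the unit mass at $\mathbf x$. Running times count arithmetic operations and comparisons at unit cost.

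Throughout, $f$ and $g$ are probability mass functions on $X$, and

$$s=f-g,\qquad P=\{\mathbf x\mid s(\mathbf x)>0\},\qquad R=\{\mathbf x\mid s(\mathbf x)<0\}.$$

A *diminishing transfer* moves mass from an outcome to a smaller one. The three conditions of the introduction read:

- (A) Finitely many diminishing transfers turn $f$ into $g$.
- (B) $s(Y)\le0$ for every lower set $Y$.
- (C) $\sum_{\mathbf x}\varphi(\mathbf x)s(\mathbf x)\ge0$ for every non-decreasing $\varphi:X\to\mathbb R$.

We say that $f$ *first-order dominates* $g$ if (B) holds. A diminishing transfer cannot raise the expectation of a non-decreasing function, so (A) implies (C). Taking $\varphi=-\mathbf 1_Y$ shows that (C) implies (B). The remaining implication will be proved, not assumed.

A *decomposition* of $w:X\to\mathbb R$ expresses $w$ as a sum of terms $\beta(\delta_{\mathbf p}-\delta_{\mathbf r})$ with $\beta>0$, $\mathbf r<\mathbf p$, and $w(\mathbf p)>0>w(\mathbf r)$. A decomposition of $s$ gives (A), with one transfer per term. Indeed, as these transfers are made, the mass at each $\mathbf x$ moves monotonically from $f(\mathbf x)$ to $g(\mathbf x)$ and so stays non-negative.

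## 3 The general characterization

Range and Østerdal [11] start from the equivalence of (A) and (B) and bound the number of transfers by passing to a vertex of a transportation polytope. One induction gives both the equivalence and the bound.

**Theorem 1** *Let $f\ne g$, with $m$ arbitrary. Then $f$ first-order dominates $g$ if and only if at most $|P|+|R|-1$ diminishing transfers turn $f$ into $g$.*

If $f=g$, no transfer is needed. The idea is to make one transfer as large as (B) permits and then to split the problem along a set that has become tight. This is the strategy of Halmos and Vaughan [4] for the marriage theorem, which Koperberg [6] adapted to Strassen's theorem for finite sets. Here it is applied directly to the signed function $s$.

## 4 The two bivariate algorithms

From now on $m=2$. We picture $(i,j)$ in column $i$ and row $j$, with $(1,1)$ at the bottom left, and write $s_{ij}=s(i,j)$.

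### 4.1 The direct algorithm

The first algorithm of [11] makes transfers greedily. We state it in terms of the remaining difference $w$.

> **Algorithm 1** (Range and Østerdal)
>
> *Step 0.* Put $w=s$.
>
> *Step 1.* If $w\le0$ everywhere, return the recorded transfers. Otherwise, take the leftmost column with a positive entry, and let $\mathbf p$ be the highest outcome in it with $w(\mathbf p)>0$.
>
> *Step 2.* If $w\ge0$ on $L(\mathbf p)$, return FALSE. Otherwise, take the highest row of $L(\mathbf p)$ with a negative entry, and let $\mathbf r$ be the leftmost outcome in it with $w(\mathbf r)<0$.
>
> *Step 3.* Record a transfer of $\beta=\min\{w(\mathbf p),-w(\mathbf r)\}$ from $\mathbf p$ to $\mathbf r$, subtract $\beta(\delta_{\mathbf p}-\delta_{\mathbf r})$ from $w$, and go to Step 1.

**Theorem 2** *Algorithm 1 stops after $O(n^2)$ operations. It returns a decomposition of $s$ if $f$ first-order dominates $g$, and FALSE otherwise.*

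The proof in [11] rearranges an arbitrary solution into the greedy one by repeated exchanges. We check instead that Step 3 preserves (B).

### 4.2 The indirect algorithm

The second algorithm of [11] carries a surplus $u$ down each column and a deficit $e$ along each row.

> **Algorithm 2** (Range and Østerdal)
>
> Put $u_{i,n_2+1}=0$ and $e_{0j}=0$ for all $i$ and $j$. For $i=1,\dots,n_1$, and within each column for $j=n_2,\dots,1$, compute
> $$t_{ij}=s_{ij}+u_{i,j+1}-e_{i-1,j},\qquad u_{ij}=\max\{0,t_{ij}\},\qquad e_{ij}=\max\{0,-t_{ij}\}.\tag{1}$$
> Return FALSE as soon as some $u_{i1}>0$. If this never happens, return TRUE.

Without the early exit, the recursion computes the largest violation of (B).

**Lemma 1** *For any real array $(s_{ij})$, the numbers defined by (1) satisfy*

$$\max\{s(Y)\mid Y\subseteq X\text{ is a lower set}\}=\sum_{i=1}^{n_1}u_{i1}.\tag{2}$$

Since every $u_{i1}$ is non-negative, the main theorem follows at once.

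**Theorem 3** *Algorithm 2 stops after $O(n)$ operations. It returns TRUE if $f$ first-order dominates $g$, and FALSE otherwise.*

Range and Østerdal remark that either answer can be certified in linear time. We recover this as well.

**Corollary 1** *In $O(n)$ operations one can find*

1. *a lower set that maximizes $s(Y)$, and*
2. *if $f\neq g$ and $f$ first-order dominates $g$, a decomposition of $s$ with at most $|P|+|R|-1$ terms.*

*Example 1* Let $f$ be uniform on a $3\times3$ grid, and let $g=f-s$ with $s$ as in Table 1. An arrow shows where (1) sends $t_{ij}$: down if it is positive, and right otherwise. A total of $3/36$ leaves through the bottom edge, so $f$ does not dominate $g$. The outcomes whose arrows lead to that edge form the lower set $Y=\{(i,j)\mid i+j\le4\}$, and $s(Y)=3/36$, in agreement with (2).

**Table 1** The arrays of Example 1, in units of $1/36$

| $s$ | 1 | 2 | 3 | | $t$ | 1 | 2 | 3 |
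|---|---|---|---|---|---|---|---|---|
| **3** | 2 | −2 | 1 | | **3** | 2 ↓ | −2 → | −1 → |
| **2** | −1 | 3 | −2 | | **2** | 1 ↓ | 3 ↓ | −2 → |
| **1** | −3 | 1 | 1 | | **1** | −2 → | 2 ↓ | 1 ↓ |

## 5 Final remarks

The proof of Lemma 1 uses the grid for one purpose only: the outcomes can be deleted in such an order that each has, at its turn, a single upper and a single lower neighbor. This also shows where the method stops. If $m\ge3$ and every coordinate has at least two levels, then every outcome has at least three neighbors, and the elimination cannot begin. The question raised in [11], whether dominance can be checked in linear time in higher dimensions, is not settled here.

## A Proofs

*Proof of Theorem 1* We have seen that (A) implies (B). For the converse, call $w$ *admissible* if $w(X)=0$ and $w(Y)\le0$ for all lower sets $Y$. We show by induction on $k$ that an admissible $w\ne0$ with $k$ non-zero entries has a decomposition with at most $k-1$ terms. The theorem is the case $w=s$.

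Choose $\mathbf p$ with $w(\mathbf p)>0$. As $w(L(\mathbf p))\le0$, there is $\mathbf r<\mathbf p$ with $w(\mathbf r)<0$, so $k\ge2$. Let $\beta\ge0$ be the least of $w(\mathbf p)$, $-w(\mathbf r)$, and the numbers $-w(Y)$, where $Y$ runs over the lower sets containing $\mathbf r$ but not $\mathbf p$. Then $w'=w-\beta(\delta_{\mathbf p}-\delta_{\mathbf r})$ is admissible, and each entry of $w'$ lies between zero and the corresponding entry of $w$. It therefore suffices to decompose $w'$ with at most $k-2$ terms.

If $w'(\mathbf p)=0$ or $w'(\mathbf r)=0$, then either $w'=0$ or the induction hypothesis does this. Otherwise, $w'(Y)=0$ for a lower set $Y$ containing $\mathbf r$ but not $\mathbf p$. Put $w_1=w'\mathbf 1_Y$ and $w_2=w'-w_1$. Both have total zero, and every lower set $Z$ satisfies

$$w_1(Z)=w'(Z\cap Y)\le0,\qquad w_2(Z)=w'(Z\cup Y)\le0.$$

So both are admissible. Since $w_1(\mathbf r)\ne0\ne w_2(\mathbf p)$, they have $k_1\ge1$ and $k_2\ge1$ non-zero entries, with $k_1+k_2=k$. By induction, they need at most $(k_1-1)+(k_2-1)=k-2$ terms in all. □

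*Proof of Theorem 2* Each round moves two entries of $w$ toward zero and makes at least one of them zero. Hence there are at most $n$ rounds, each costing $O(n)$. If the algorithm stops in Step 1, then $w(X)=0$ forces $w=0$, so the recorded transfers decompose $s$ and $f$ dominates $g$.

Conversely, assume (B). A stop in Step 2 would give $w(L(\mathbf p))>0$, so it suffices to show that Step 3 preserves the property that $w(Y)\le0$ for all lower sets $Y$. Only sets $Y$ with $\mathbf r\in Y$ and $\mathbf p\notin Y$ change weight, and they gain $\beta$. For such a set, consider $\mathbf q=(p_1,r_2)$.

- If $\mathbf q\in Y$, then $L(\mathbf p)\setminus Y$ lies above row $r_2$. It contains $\mathbf p$ and, by the choice of $\mathbf r$, no negative entry. Thus $w(Y)+w(\mathbf p)\le w(Y\cup L(\mathbf p))\le0$.
- If $\mathbf q\notin Y$, then $Y\cap U(\mathbf r)$ lies to the left of column $p_1$. It contains $\mathbf r$ and, by the choice of $\mathbf p$, no positive entry. Thus $w(Y)-w(\mathbf r)\le w(Y\setminus U(\mathbf r))\le0$.

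In both cases $w(Y)+\beta\le0$. □

*Proof of Lemma 1* Add to $X$ a *floor* of cells $(i,0)$, $1\le i\le n_1$, and a *wall* of cells $(n_1+1,j)$, $1\le j\le n_2$, and order all cells coordinatewise. Start with weights $w=s$ on $X$ and $w=0$ on the new cells. Delete the cells of $X$ in the order of Algorithm 2. On deleting $\mathbf x=(i,j)$, add its current weight to $\mathbf b=(i,j-1)$ if that weight is positive, and to $\mathbf a=(i+1,j)$ otherwise. By (1), the weight so moved is $t_{ij}$, and the floor cell $(i,0)$ ends with weight $u_{i1}$.

At any stage, a *labeling* is a non-increasing function $y$ from the remaining cells to $\{0,1\}$ that equals 1 on the floor and 0 on the wall. Let

$$M=\max_{y}\sum_{\mathbf v}w(\mathbf v)\,y(\mathbf v),$$

where $y$ runs over the labelings and $\mathbf v$ over the remaining cells. At the start, the labelings restricted to $X$ are exactly the indicators of lower sets, so $M$ is the left side of (2). At the end there is only one labeling, and $M$ is the right side of (2). It remains to see that a deletion does not change $M$.

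When $\mathbf x$ is deleted, the cells of $X$ in earlier columns and those above $\mathbf x$ in its own column are already gone. So every remaining cell smaller than $\mathbf x$ is $\le\mathbf b$, and every remaining cell greater than $\mathbf x$ is $\ge\mathbf a$. A labeling before the deletion is therefore the same as a labeling $y$ after it, together with a value $y(\mathbf x)\in\{0,1\}$ such that

$$y(\mathbf a)\le y(\mathbf x)\le y(\mathbf b).$$

Both end values are allowed, because $\mathbf b<\mathbf a$. The best choice makes the term $t_{ij}\,y(\mathbf x)$ equal to $t_{ij}\,y(\mathbf b)$ if $t_{ij}>0$, and to $t_{ij}\,y(\mathbf a)$ otherwise. This is precisely the term gained by adding $t_{ij}$ to the weight of $\mathbf b$ or $\mathbf a$, respectively. Hence $M$ is unchanged. □

*Proof of Theorem 3* The algorithm spends constant time on each outcome. It returns TRUE exactly when all $u_{i1}$ are zero, which by (2) is exactly when (B) holds. □

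*Proof of Corollary 1* For part 1, run (1) to the end and undo the deletions in reverse order, giving each restored cell the label of the cell that received its weight. By the proof of Lemma 1, the labeling is optimal at every stage. The outcomes labeled 1 form the required set.

For part 2 we use lists, as in [11], although their order no longer matters. Each $\mathbf x\in P\cup R$ starts with a parcel of signed size $s(\mathbf x)$, marked $\mathbf x$. Every cell keeps its positive and its negative parcels in two lists. Before deleting $(i,j)$, repeat the following while both of its lists are non-empty. Take one parcel from each, with marks $\mathbf p\in P$ and $\mathbf r\in R$. Record a transfer from $\mathbf p$ to $\mathbf r$ of the smaller absolute size, shrink both parcels by that amount, and discard any parcel of size zero. The surviving parcels have one sign and total $t_{ij}$, and their list is passed to the cell that receives $t_{ij}$.

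Positive parcels move only down and negative parcels only right, so $\mathbf r\le(i,j)\le\mathbf p$ and each transfer is diminishing. Under dominance, no parcel reaches the floor, by (2). Thus all positive parcels are used up, and so are all negative ones, since $s(X)=0$. The recorded transfers therefore decompose $s$. Each of them discards at least one parcel and the last discards two, so there are at most $|P|+|R|-1$. Passing on a list takes constant time, and the total cost is $O(n)$. □
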